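# OPTIMAL TEST FUNCTIONS FOR THE APPROXIMATION OF MARGINAL CONSTRAINTS IN THE MASS TRANSFER PROBLEM

Claude

*Autonomous unpublished manuscript*

An operator constraint can be approximated by testing it against $n$ functions. Tobias [1] proved that this method converges for any base. We ask which test functions are best and how fast they converge. We answer this for the mass transfer problem, where the method originated [2], on the cube $[0,1]^d$, with a Lipschitz and semiconcave cost and any number of arbitrary marginals.

The usual systems have a worst-case error of order $n^{-1/d}$, and this is never optimal. If the test functions are fixed in advance, the optimal order is $n^{-3/(2d)}$ for $d\le2$ and, up to a logarithmic factor, $n^{-1/(d-1)}$ for $d\ge3$ (Theorem 1). If the test functions of each marginal may depend on that marginal alone, the optimal order is exactly $n^{-2/d}$ (Theorem 2). Both lower bounds already hold for the quadratic cost. The second construction also applies to two-stage stochastic programs with a random right-hand side and a Lipschitz recourse function. We count constraints only and make no claim about computing time.

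**1.** Let $Q=[0,1]^d$ and $\langle f,\mu\rangle=\int f\,d\mu$. The letters $C,c$ denote positive constants that depend only on $d$. For a measure $\pi$ on $Q^N$, $N\ge2$, let $A_k\pi$ be its $k$-th marginal.

Let $\Sigma(L)$ be the class of continuous costs $\sigma(x^1,\dots,x^N)$ on $Q^N$ such that, in each variable $x^k$ separately, $\sigma$ is $L$-Lipschitz and $\sigma-L|x^k|^2$ is concave. Every $C^2$ cost belongs to some $\Sigma(L)$. By the *quadratic problem* we mean the case $N=2$, $\sigma=|x^1-x^2|^2$.

Let $K$ be the set of convex $1$-Lipschitz functions on $R^d$. A convex $1$-Lipschitz function on $Q$ extends to a member of $K$ by the formula $\min_{z\in Q}(f(z)+|x-z|)$. For convex $f$ put

$$\Delta f(x,y)=f(x+y)+f(x-y)-2f(x).$$

As a function of $y$, this is nonnegative, even and convex.

A *test space* is a finite-dimensional space $V$ of bounded Borel functions on $Q$ that contains the affine functions and $|x|^2$. Adjoining these $d+2$ functions to a system can only improve it, so this convention does not affect the optimal orders. Throughout, $n\ge d+2$.

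For probability measures on $Q$ write $\mu'\sim_V\mu$ if $\langle v,\mu'\rangle=\langle v,\mu\rangle$ for all $v\in V$. Define

$$e(\mu,V)=\sup\{\langle f,\mu'-\mu\rangle: f\in K,\ \mu'\sim_V\mu\},\qquad \delta(V)=\sup_{f\in K}\ \inf_{v\in V}\ \sup_Q|f-v|.$$

**2.** Given probability measures $\mu_1,\dots,\mu_N$ on $Q$, the mass transfer problem (P) is

$$\langle\sigma,\pi\rangle\to\min,\qquad \pi\ge0,\qquad A_k\pi=\mu_k,\quad k=1,\dots,N. \tag{1}$$

Given test spaces $V_1,\dots,V_N$, the approximating problem (P$_V$) is

$$\langle\sigma,\pi\rangle\to\inf,\qquad \pi\ge0,\qquad \langle v,A_k\pi\rangle=\langle v,\mu_k\rangle,\quad v\in V_k,\ k=1,\dots,N. \tag{2}$$

Denote the values by $\alpha$ and $\alpha_V$. Clearly $\alpha_V\le\alpha$.

**Proposition 1.**

*(a) If $\sigma\in\Sigma(L)$, then $\alpha-\alpha_V\le CL\sum_k e(\mu_k,V_k)$.*

*(b) In the quadratic problem, $\sup_{\mu_2}(\alpha-\alpha_V)\ge e(\mu_1,V_1)$, even if the constraint $A_2\pi=\mu_2$ is kept exactly.*

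*(c) $\sup_\mu e(\mu,V)=2\delta(V)$.*

*Proof.* (a) By Kantorovich duality [3], $\alpha$ is the supremum of $\sum_k\langle\lambda_k,\mu_k\rangle$ over continuous $\lambda_k$ with $\sum_k\lambda_k(x^k)\le\sigma$. For $k=1,\dots,N$ in turn, replace $\lambda_k$ by the minimum of $\sigma-\sum_{j\ne k}\lambda_j$ over the other variables. This preserves the inequality and does not decrease $\lambda_k$. Afterwards each $f_k=L|x|^2-\lambda_k$ is convex and $CL$-Lipschitz on $Q$. For $\pi$ feasible in (2),

$$\langle\sigma,\pi\rangle\ge\sum_k\langle\lambda_k,A_k\pi\rangle=\sum_k\langle\lambda_k,\mu_k\rangle-\sum_k\langle f_k,A_k\pi-\mu_k\rangle ,$$

which gives (a).

(b) Take $f\in K$ and $\mu'\sim_{V_1}\mu_1$. By mollification we may suppose $f$ smooth. The function $g=(f+x_1+\dots+x_d)/2$ is convex and its gradient takes values in $Q$. Let $\pi'$ be the image of $\mu'$ under $x\mapsto(x,\nabla g(x))$, and put $\mu_2=A_2\pi'$. Then $\pi'$ is feasible in (2).

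If $g^*$ is the conjugate function, then

$$|x-y|^2\ge\big(|x|^2-2g(x)\big)+\big(|y|^2-2g^*(y)\big),$$

with equality $\pi'$-almost everywhere. Integration against any plan of (P) gives

$$\alpha\ge\langle\sigma,\pi'\rangle+\langle|x|^2-2g,\ \mu_1-\mu'\rangle=\langle\sigma,\pi'\rangle+\langle f,\mu'-\mu_1\rangle .$$

(c) The inequality $\le$ is evident. Since $V$ is finite-dimensional, compactness shows that the uniform distance from $f$ to $V$ is the supremum of the distances on finite subsets of $Q$. On a finite set, a positive distance equals $\langle f,\rho\rangle$ for a signed measure $\rho$ of total variation $1$ that annihilates $V$. As $1\in V$, the measures $\mu'=2\rho^+$ and $\mu=2\rho^-$ are probabilities, and $\mu'\sim_V\mu$. ∎

**Remark 1.** Problem (2) was studied by Alfonsi, Coyaud, Ehrlacher and Lombardi [4]. They obtained first order in the mesh size for piecewise constant test functions. They also obtained second order in dimension one, for two particular costs and regular marginals. For later work see [5–7]. The estimates known to us for arbitrary marginals are of order $n^{-1/d}$. The semiconcavity of the multipliers used in (a) is a standard tool, which also governs the sampling error of mass transfer [8].

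**Remark 2.** For piecewise polynomials of fixed degree on a uniform grid, the Haar system included, $\delta(V)$ is of order $n^{-1/d}$. This is seen by restricting $|x_1-t|$ to a segment in one cell. The same order holds for algebraic polynomials, by Bernstein's theorem on the approximation of $|x|$. By Proposition 1, the worst-case error of these systems is of order $n^{-1/d}$.

**3.** We first treat test spaces that are chosen before the marginals are known. Put

$$r_n=\begin{cases}n^{-3/(2d)},&d\le2,\\ n^{-1/(d-1)},&d\ge3,\end{cases}\qquad\quad l_n=\begin{cases}1,&d\le2,\\ \log^2n,&d=3,\\ (\log n)^{1/(d-1)},&d\ge4.\end{cases}$$

We use the theorem of Kashin, Garnaev and Gluskin [9, 10]: for all integers $M,m\ge1$ there is a subspace $E\subset R^M$ of dimension at most $m$ such that

$$\min_{b\in E}\|a-b\|_\infty\le C\|a\|_2\sqrt{\frac{\log(e+M/m)}{m}}\qquad\text{for all }a\in R^M. \tag{3}$$

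**Proposition 2.** *There is a test space $V$ of continuous functions with $\dim V\le n$ and $\delta(V)\le Cl_nr_n$.*

*Proof.* It suffices to obtain $\dim V\le Cn$ for large $n$. Let $I_j$ be piecewise multilinear interpolation on the grid of mesh $h=2^{-j}$, which has $M_j=(2^j+1)^d$ nodes. The uniform norm of a piecewise multilinear function is the largest modulus of its nodal values.

For $f\in K$ let $a_j$ be the vector of nodal values of $I_jf-I_{j-1}f$. We claim that

$$\|a_j\|_\infty\le Ch,\qquad\|a_j\|_1\le Ch^{2-d}. \tag{4}$$

The first bound follows from $|f-I_jf|\le Ch$.

For the second, let $z$ be a node and let $e_i$ be the coordinate vectors. The value $I_{j-1}f(z)$ is obtained by applying the averages $g\mapsto\frac12\big(g(\cdot+he_i)+g(\cdot-he_i)\big)$ to $f$, one for each $i$ such that $z_i/h$ is odd. Applying them one at a time gives

$$|a_j(z)|\le\sum_{i=1}^d\sum_{z'}\Delta f(z',he_i),$$

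where $z'$ runs over the nodes with $\|z'-z\|_\infty\le h$. Along a grid line in the direction $e_i$, the nonnegative numbers $\Delta f(z',he_i)$ telescope to at most $2h$. There are at most $Ch^{1-d}$ grid lines, and (4) follows. In particular,

$$\|a_j\|_2\le C\,2^{j(d-3)/2}.$$

For $j=1,\dots,J$ choose a subspace of $R^{M_j}$ of dimension at most $m_j$ according to (3). Regard it as a space of piecewise multilinear functions of level $j$. Let $V$ be the sum of these spaces, the range of $I_0$ and the span of $|x|^2$. Then

$$\delta(V)\le C2^{-J}+C\sum_{j=1}^J2^{j(d-3)/2}\sqrt{\frac{\log(e+M_j/m_j)}{m_j}}, \tag{5}$$

and a term may be omitted if the whole of $R^{M_j}$ is taken.

*Case $d\le2$.* Choose $2^{j_0d}\asymp n$ and $2^J\asymp n^2$. Take the whole space for $j\le j_0$, and $m_j=\lceil n2^{-i/2}\rceil$ for $j=j_0+i$. The $i$-th remaining term of (5) is at most

$$Cn^{-3/(2d)}\,2^{-i(3-d)/2+i/4}\sqrt{1+i}.$$

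These terms sum to at most $Cr_n$.

*Case $d=3$.* Choose $2^J\asymp\sqrt n$ and $m_j=\lceil n/\log n\rceil$. There are at most $C\log n$ terms, each at most $Cn^{-1/2}\log n$.

*Case $d\ge4$.* Choose $2^{-J}\asymp(n^{-1}\log n)^{1/(d-1)}$, and $m_j=\lceil n2^{-i/2}\rceil$ for $j=J-i$. The corresponding term is at most $C2^{-J}2^{-i(d-3)/2+i/4}$, so the sum is at most $C2^{-J}$.

In each case $\dim V\le Cn$. ∎

**Proposition 3.** *Every test space with $\dim V\le n$ satisfies $\delta(V)\ge cr_n$.*

*Proof.* Put $\delta=\delta(V)$. It is positive, because $K$ spans an infinite-dimensional space on $Q$. We may suppose it smaller than any prescribed constant depending on $d$.

Let $r=1/8$, $F(x)=(r^2-|x|^2)^+$, and $F_t=F(\cdot-t)$ for $t\in T=[3/8,5/8]^d$. We have

$$F_t(x)=\max(r^2,|x-t|^2)-|x-t|^2.$$

The first term is convex and $C$-Lipschitz on $Q$, and the second belongs to $V$. So each $F_t$ is within uniform distance $C\delta$ of $V$.

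Let $m=d+3$, and let $D$ be the $m$-th forward difference with step $he_1$, where $h$ is small and in particular $mh\le1/8$. Put $G=DF$ and $G_t=G(\cdot-t)$. We claim that

$$\|G\|_1\le Ch^2,\qquad ch^3\le\|G\|_2^2\le Ch^3,\qquad\|\widehat G\|_\infty\le Ch^{(d+3)/2}. \tag{6}$$

Since $D$ annihilates quadratic polynomials, $G$ vanishes outside the $mh$-neighbourhood of the sphere $|x|=r$. Since $F$ is Lipschitz, $|G|\le Ch$. This gives the first two upper bounds.

If $x_1\ge r/2$ and $rh/2\le r^2-|x|^2\le rh$, then $F(x+jhe_1)=0$ for all $j\ge1$. Hence $|G(x)|=F(x)\ge rh/2$. Such points fill a volume of at least $ch$, which gives the lower bound.

Finally, $\widehat F(\xi)$ is a constant multiple of $|\xi|^{-d/2-1}J_{d/2+1}(r|\xi|)$, and this Bessel function satisfies $|J_{d/2+1}(s)|\le Cs^{-1/2}$. Therefore

$$|\widehat G(\xi)|\le C\min(1,h|\xi|)^m|\xi|^{-(d+3)/2}\le Ch^{(d+3)/2}.$$

This proves (6).

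All $G_t$, $t\in T$, are supported in $Q'=[1/8,7/8]^d$. For $v\in V$ the function $Dv$ is defined on $Q'$. Extended by zero, these functions form a subspace $V'\subset L^2(R^d)$ of dimension at most $n$. For each $t\in T$ there is $v_t\in V'$ with $|G_t-v_t|\le C\delta$. If $\delta\le c_0h$ for a sufficiently small constant $c_0$, then (6) gives

$$\int G_tv_t\,dx\ge\|G\|_2^2-C\delta\|G\|_1\ge ch^3,\qquad\|v_t\|_2\le C(h^{3/2}+\delta).$$

Let $\Pi$ be the orthogonal projection onto $V'$, and let $\{\varphi_i\}$ be an orthonormal base of $V'$. By Plancherel's theorem,

$$\int_T\|\Pi G_t\|_2^2\,dt=\sum_i\int_T\Big(\int G(x-t)\varphi_i(x)\,dx\Big)^2dt\le n\|\widehat G\|_\infty^2 .$$

So $\|\Pi G_t\|_2\le C\sqrt n\,h^{(d+3)/2}$ for some $t\in T$. As $\int G_tv_t\,dx\le\|\Pi G_t\|_2\|v_t\|_2$, we obtain

$$h^3\le C\sqrt n\,h^{(d+3)/2}\,(h^{3/2}+\delta)\qquad\text{for all small }h\ge\delta/c_0 .$$

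The choice $h=\delta^{2/3}$ gives $1\le C\sqrt n\,\delta^{d/3}$, that is, $\delta\ge cn^{-3/(2d)}$. The choice $h=\delta/c_0$ gives $1\le C\sqrt n\,\delta^{(d-1)/2}$, that is, $\delta\ge cn^{-1/(d-1)}$ for $d\ge2$. ∎

**Theorem 1.**

*(a) There is a test space $V$ of continuous functions with $\dim V\le n$, depending only on $n$ and $d$, with the following property. For every $N$, every $\sigma\in\Sigma(L)$ and all probability measures $\mu_1,\dots,\mu_N$ on $Q$, the choice $V_1=\dots=V_N=V$ gives*

$$0\le\alpha-\alpha_V\le CNL\,l_nr_n .$$

*(b) For every test space $V_1$ with $\dim V_1\le n$ there are marginals $\mu_1,\mu_2$ for which the quadratic problem has $\alpha-\alpha_V\ge cr_n$, whatever $V_2$ is.*

*Proof.* Combine Proposition 1 with Propositions 2 and 3. ∎

**Remark 3.** The lower bound applies to every method that sees $\mu_1$ only through $n$ fixed moments. Indeed, the pairs $(\mu_1,\mu_2)$ and $(\mu',\mu_2)$ in the proof of Proposition 1(b) supply the same information, while their values differ by at least $cr_n$. For $d\ge3$ we have not determined whether a logarithmic factor is necessary.

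**Remark 4.** Applying (3) scale by scale is the classical technique for widths of Sobolev classes [9]. The order $n^{-3/2}$ of $\delta$ for $d=1$ belongs to that theory; for convex functions of one variable see also [11]. The lower bound $n^{-3/(2d)}$ is known even in $L^2$, for ridge functions [12]. The proof of Proposition 3 adapts the trace argument used to bound the rank of perturbed matrices [13]. As far as we know, the upper bounds for $d\ge2$ and the lower bound for $d\ge4$ are new.

**4.** We now let the test space depend on its marginal. Fix a probability measure $\mu$ on $Q$ and $\varepsilon\in(0,1]$. The idea is to select one convex function $\Psi$ that is extremal for $\mu$. The regions on which $\Psi$ is almost affine will then serve, on $\mu$-average, for all convex functions at once.

For $\psi\in K$ put

$$\Psi=\psi+|x|^2,\qquad S(x)=\{y:\Delta\Psi(x,y)\le\varepsilon\}.$$

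Each $S(x)$ is a symmetric convex body contained in the unit ball.

**Proposition 4.** *One can choose $\psi\in K$ so that for every $f\in K$ there is a continuous function $w_f\ge0$ on $Q$ with*

$$\Delta f(x,y)\le w_f(x)\quad\text{for }x\in Q,\ y\in\tfrac12S(x),\qquad\quad\langle w_f,\mu\rangle\le C\varepsilon. \tag{7}$$

*Proof.* Define

$$Z_\psi(x)=\int_{R^d}\exp\big(-\Delta\Psi(x,y)/\varepsilon\big)\,dy .$$

Here $\Delta\Psi=\Delta\psi+2|y|^2$ and $0\le\Delta\psi\le2|y|$. These bounds justify the limits and derivatives under the integral sign below.

The set $\{\psi\in K:\psi(0)=0\}$ is compact for locally uniform convergence, and $Z_\psi$ ignores additive constants. Hence $\langle\log Z_\psi,\mu\rangle$ attains its minimum over $K$. Let $\psi$ be a minimizer. Denote by $E_x$ the expectation in $y$ under the density $e^{-U(y)}/Z_\psi(x)$, where $U(y)=\Delta\Psi(x,y)/\varepsilon$.

For $f\in K$, the derivative of the functional along $(1-s)\psi+sf$ at $s=0$ is nonnegative. This means that

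$$\int E_x\Delta f\,d\mu(x)\le\int E_x\Delta\psi\,d\mu(x)\le\varepsilon\int E_xU\,d\mu(x). \tag{8}$$

The function $U$ is convex and $U(0)=0$, so $U(y/2)\le U(y)/2$. Consequently

$$E_xe^{U/2}\le Z_\psi(x)^{-1}\int e^{-U(y/2)}\,dy=2^d .$$

By Jensen's inequality $E_xU\le2d$. So the left side of (8) is at most $2d\varepsilon$.

Write $S=S(x)$. For $t\ge1$ we have $\{U\le t\}\subset tS$, whence

$$Z_\psi(x)=\int_0^\infty e^{-t}\operatorname{vol}\{U\le t\}\,dt\le C\operatorname{vol}S .$$

Since $e^{-U}\ge e^{-1}$ on $S$, the mean of $\Delta f(x,\cdot)$ over $S$ is at most $CE_x\Delta f$.

If $y\in\frac12S$, then $y+\frac12S$ is symmetric about $y$ and lies in $S$. By convexity and nonnegativity, $\Delta f(x,y)$ is at most $2^d$ times the mean over $S$. Thus $w_f(x)=CE_x\Delta f$ satisfies (7). ∎

**Proposition 5.** *Let $\psi\in K$ be arbitrary.*

*(a) If $z\in x+\frac14S(x)$, then $S(x)\subset4S(z)$. If $z\in x+\frac1{16}S(x)$, then also $S(z)\subset4S(x)$.*

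*(b) There are points $z_1,\dots,z_m\in Q$, with $m\le C\varepsilon^{-d/2}$, such that the interiors of the sets $z_i+\frac1{16}S(z_i)$ cover $Q$.*

*Proof.* For each $x$ choose a subgradient $p_x$ of $\Psi$ and put

$$u_x(y)=\Psi(x+y)-\Psi(x)-p_x\cdot y.$$

Then $u_x\ge0$ and $\Delta\Psi(x,y)=u_x(y)+u_x(-y)$.

(a) We have $u_x\le\varepsilon$ on $S(x)$, hence $u_x\le\varepsilon/2$ on $\frac12S(x)$. If both $z-x$ and $y$ lie in $\frac14S(x)$, then

$$\Delta\Psi(z,y)\le u_x(z-x+y)+u_x(z-x-y)\le\varepsilon .$$

This is the first inclusion. If $z-x\in\frac1{16}S(x)$, it gives $x\in z+\frac14S(z)$, and we may interchange $x$ and $z$.

(b) We count by comparing volumes in $R^{2d}$. Put

$$\gamma(x,p)=\Psi(x)+\Psi^*(p)-x\cdot p\ge0,\qquad W=\{(x,p):\operatorname{dist}(x,Q)\le1,\ \gamma(x,p)\le3\varepsilon\}.$$

The set $W$ is bounded by a constant, because on $W$ we have $p\cdot y\le\Psi(x+y)-\Psi(x)+3\varepsilon\le C$ for all unit vectors $y$. For two points of $W$,

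$$-(x-x')\cdot(p-p')=\gamma(x,p)+\gamma(x',p')-\gamma(x',p)-\gamma(x,p')\le6\varepsilon .$$

If $x+p=x'+p'$, this says that $|x-x'|^2\le6\varepsilon$. Integrating in the variables $x$ and $x+p$, we get

$$\operatorname{vol}W\le C\varepsilon^{d/2}. \tag{9}$$

Next fix $x\in Q$. Write $S=S(x)$ and $H=\{y:u_x(y)\le\varepsilon\}$, which is a convex body with $0$ in its interior. Put $P(x)=p_x+\varepsilon H^\circ$, where $^\circ$ denotes the polar body.

For $q\in\varepsilon H^\circ$ we have $q\cdot y\le\varepsilon$ on $H$. Outside $H$, convexity along rays gives $q\cdot y\le u_x(y)$. Thus $\gamma(x,p)\le\varepsilon$ for $p\in P(x)$. Since

$$\gamma(x+y,p)+\gamma(x-y,p)=2\gamma(x,p)+\Delta\Psi(x,y),$$

it follows that

$$(x+S)\times P(x)\subset W. \tag{10}$$

By convexity $H\cap(-H)\subset2S$. Passing to polars, we obtain

$$\tfrac12S^\circ\subset\operatorname{conv}\big(H^\circ\cup(-H^\circ)\big)\subset H^\circ-H^\circ .$$

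Now use the Rogers–Shephard inequality $\operatorname{vol}(H^\circ-H^\circ)\le C\operatorname{vol}H^\circ$ and Mahler's inequality $\operatorname{vol}S\cdot\operatorname{vol}S^\circ\ge c$ (see [14]). They give

$$\operatorname{vol}S\cdot\operatorname{vol}P(x)\ge c\varepsilon^d. \tag{11}$$

Let $\theta=1/300$. Suppose that $z_1,\dots,z_m\in Q$ and that the sets $z_i+\theta S(z_i)$ are disjoint. Their products with the sets $P(z_i)$ are then disjoint too, so (9)–(11) give $m\le C\varepsilon^{-d/2}$.

Take such a family with $m$ maximal. For any $x\in Q$, the set $x+\theta S(x)$ meets some $z_i+\theta S(z_i)$ at a point $z$. By (a), $S(x)\subset4S(z)\subset16S(z_i)$. Therefore $x-z_i\in17\theta S(z_i)$, and $17\theta<1/16$. ∎

**Proposition 6.** *For every probability measure $\mu$ on $Q$ and every $\varepsilon\in(0,1]$ there is a continuous partition of unity $\chi_1,\dots,\chi_m$ on $Q$, with $m\le C\varepsilon^{-d/2}$, having the following property. For every $f\in K$ there are affine functions $\ell_i\le f$ and numbers $t_i\ge0$ such that*

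$$f\le\ell_i+t_i\ \text{ where }\chi_i>0,\qquad\quad\sum_it_i\langle\chi_i,\mu\rangle\le C\varepsilon. \tag{12}$$

*Proof.* Take $\psi$ from Proposition 4 and the points $z_i$ from Proposition 5. Choose a continuous partition of unity such that $\chi_i$ vanishes outside

$$B_i=Q\cap\big(z_i+\tfrac1{16}S(z_i)\big).$$

None of this depends on $f$.

Given $f$, let $x$ minimize $w_f$ on $B_i$. Put $t_i=w_f(x)$, and let $\ell_i$ be an affine function supporting $f$ at $x$. For $x'\in B_i$, Proposition 5(a) gives $x'-x\in\frac18S(z_i)\subset\frac12S(x)$. By (7),

$$f(x')-\ell_i(x')\le\Delta f(x,x'-x)\le t_i .$$

Finally $\sum_it_i\chi_i\le w_f$ on $Q$, and (7) gives the second part of (12). ∎

**Theorem 2.**

*(a) To every probability measure $\mu$ on $Q$ one can assign a test space $V(\mu)$ of continuous functions, with $\dim V(\mu)\le n$, having the following property. For every $N$, every $\sigma\in\Sigma(L)$ and all probability measures $\mu_1,\dots,\mu_N$ on $Q$, the choice $V_k=V(\mu_k)$ gives*

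$$0\le\alpha-\alpha_V\le CNL\,n^{-2/d}.$$

*(b) Let $\mu_1$ be Lebesgue measure on $Q$. For every test space $V_1$ with $\dim V_1\le n$ there is a marginal $\mu_2$ for which the quadratic problem has $\alpha-\alpha_V\ge cn^{-2/d}$, whatever $V_2$ is.*

*Proof.* (a) Since $e(\mu,V)\le\sqrt d$ always, we may suppose $n$ large. Let $V(\mu)$ be spanned by $|x|^2$ and the products of the $\chi_i$ with affine functions. Its dimension is at most $n$ if $\varepsilon=Cn^{-2/d}$ with a suitable $C$.

For $f\in K$, the function $v=\sum_i\chi_i(\ell_i+t_i)$ belongs to $V(\mu)$. By (12), $v\ge f$ on $Q$ and $\langle v-f,\mu\rangle\le C\varepsilon$. So for $\mu'\sim_{V(\mu)}\mu$,

$$\langle f,\mu'\rangle\le\langle v,\mu'\rangle=\langle v,\mu\rangle\le\langle f,\mu\rangle+C\varepsilon .$$

Hence $e(\mu,V(\mu))\le Cn^{-2/d}$, and Proposition 1(a) applies.

(b) Divide $Q$ into $M$ equal cubes of side $h$, where $2n\le M\le Cn$. Fix a nonzero smooth function $\beta$, with $|\beta|\le1$, supported in the interior of $Q$. Let $\beta_i$ be its copy on the $i$-th cube, obtained by rescaling the argument.

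The polytope

$$\Big\{a\in[-1,1]^M:\ \sum_ia_i\int\beta_iv\,dx=0\ \text{ for all }v\in V_1\Big\}$$

has a vertex $a$, and at least $M-n\ge M/2$ of its coordinates equal $\pm1$. Put $b=\sum_ia_i\beta_i$ and $d\mu'=(1+b)\,dx$. Then $\mu'$ is a probability measure and $\mu'\sim_{V_1}\mu_1$.

For a small constant $c_1$, the function $f=c_1(|x|^2+c_1h^2b)$ is convex and $1$-Lipschitz on $Q$. It satisfies

$$\langle f,\mu'-\mu_1\rangle=c_1^2h^2\int b^2\,dx\ge ch^2 .$$

It remains to apply Proposition 1(b). ∎

**Remark 5.** A single Lipschitz convex function can be approximated within $\varepsilon$ by $C\varepsilon^{-d/2}$ affine pieces chosen for that function [15]. In Proposition 6 one partition serves all such functions.

If $\mu$ has a bounded density, a uniform grid already does this, with a constant proportional to the bound on the density. Indeed, $I_jf\ge f$, and (4) gives $\int_Q(I_jf-f)\,dx\le C4^{-j}$. For the corresponding widths under Lebesgue measure see [16]. Theorem 1(b) shows that no fixed system can achieve this order for all measures.

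**Remark 6.** The sets $S(x)$ are the analogue for functions of Macbeath regions. Proposition 5(a) corresponds to a lemma of Ewald, Larman and Rogers [17], and counting such regions through Mahler's inequality is an idea found in [18]. The variable $x+p$ in (9) is Minty's. The choice of $\psi$ in Proposition 4 was suggested by the maximization of a determinant in Lewis's lemma [19].

**5.** We finish with the two-stage case of the stochastic problem in [1]. Let $\xi$ have an arbitrary distribution $\mu$ on $Q$, and consider

$$\sigma_1\cdot u+E\,\sigma_2\cdot w(\xi)\to\min,\qquad T_1u+T_2w(\xi)=y+B\xi\quad\text{a.s.} \tag{13}$$

Here $u$ and $w(\xi)$ range over fixed bounded boxes, and all data other than $\xi$ are deterministic. Let $R(u,x)$ be the optimal second-stage cost when $\xi=x$.

**Proposition 7.** *There are at most $n$ continuous functions $\chi_i$, depending only on $\mu$ and $n$, with the following property. Suppose that $R(u,\cdot)$ is finite and $L$-Lipschitz on $Q$ for every $u$ in its box. Then replacing the equality in (13) by*

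$$E\,\chi_i(\xi)\big(T_1u+T_2w(\xi)-y-B\xi\big)=0\qquad\text{for all }i$$

*lowers the optimal value by at most $CLn^{-2/d}$.*

*Proof.* For large $n$ use Proposition 6 with $\varepsilon=Cn^{-2/d}$. For bounded $n$ the single function $\chi_1=1$ satisfies (12) with this $\varepsilon$.

Let $(u,w)$ satisfy the new constraints. For each $i$ with $p_i=E\chi_i(\xi)>0$, put

$$\xi_i=E\,\chi_i(\xi)\xi/p_i,\qquad w_i=E\,\chi_i(\xi)w(\xi)/p_i.$$

Then $w_i$ lies in its box and $T_1u+T_2w_i=y+B\xi_i$. The function $R(u,\cdot)$ is convex, so it equals $Lf$ on $Q$ for some $f\in K$. By (12),

$$E\,\sigma_2\cdot w\ \ge\ \sum_ip_iR(u,\xi_i)\ \ge\ L\sum_ip_i\ell_i(\xi_i)\ =\ L\Big\langle\sum_i\chi_i\ell_i,\mu\Big\rangle\ \ge\ E\,R(u,\xi)-CL\varepsilon .$$

Adding $\sigma_1\cdot u$ and taking the infimum completes the proof. ∎
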